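# Client Selection in Federated Learning With Differential Privacy: An Approximation Scheme for the Stackelberg Game

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the Stackelberg model of Huang et al. for federated learning (FL) with differential privacy (DP), a server chooses a client set, a number of global iterations and a reward, and the clients compete for the reward in a Tullock contest. The known approximation ratio for the server's cost is at least the number $K$ of candidate clients and grows with their heterogeneity. In the same model, we reduce the ratio to $1+\xi$ for any $\xi\in(0,1]$ and arbitrary client attributes. Our algorithm is deterministic and takes time $K\cdot\mathrm{poly}(b,1/\xi)$, where $b\ge\log_2K$ bounds the bit length of each rational input. We also prove that exact minimization is NP-hard. The algorithm rests on a structural result: at most $m$ clients always suffice to come within a factor $1+O(1/m)$ of the optimal cost, and this order is tight. Moreover, two clients always suffice for a factor of 2.**

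***Index Terms*—Federated learning, differential privacy, Stackelberg game, Tullock contest, approximation scheme.**

## I. Introduction

Federated learning (FL) trains a model on data that stays with its owners, and differential privacy (DP) limits what their updates reveal. Training is costly for the clients, so the server must pay them. What it gets in return depends on each client's data distribution, privacy budget, unit cost and response time.

Huang, Wu, Sun, Ma and Chen [1] capture these four attributes in a two-stage Stackelberg game. The server announces a client set, a number of iterations and a reward. The clients then choose their batch sizes in a Tullock contest [2]. The second stage is solved exactly in [1]. For the first stage, [1, Theorem 6] gives an approximation ratio that is never below the number $K$ of candidates and that deteriorates as the clients become less alike. In this article, we determine how well the first stage can be approximated. There are three obstacles.

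First, the server does not control the clients' contributions. Removing one client changes the equilibrium share of every other client.

Second, rounding the clients' costs is unsafe. A marginal client's share is a difference of two nearly equal numbers, so a small rounding error can change it by a large factor.

Third, the number of iterations is tied to the client set through the deadline, and its range can be exponential in the input length.

Our results, all for the cost model of [1], are the following.

- *Small client sets are nearly optimal:* The best pair of clients is within a factor 2 of the optimum, and the best set of at most $m$ clients is within $\exp(5/(m-1))$. If the privacy budgets differ by a factor of at most $r$, every optimal strategy has at most $32r^2$ participants (Theorem 1).
- *An approximation scheme for the server:* Our main result achieves the ratio $1+\xi$ in time $K\cdot\mathrm{poly}(b,1/\xi)$ for $b$-bit rational inputs with $b\geq\log_2K$ (Theorem 2).
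- *Matching limits:* Exact minimization is NP-hard even with a single iteration, and a restriction to $m$ clients can lose a factor $1+\Omega(1/m)$ (Theorem 3).

Section II recalls the model, and Section III presents the results. Section IV discusses their scope, Section V reviews related work, and Section VI concludes. All proofs are in the Appendix.

## II. System Model

### A. Clients' Attributes and Utilities

The candidate set is $\mathcal K=\{1,\dots,K\}$. Client $k$ has a non-IID degree $\lambda_k\in[0,\lambda_{\max})$, a privacy budget $\epsilon_k\in(0,\epsilon_{\max}]$, a unit data cost $s_k>0$ and a response time $t_k>0$. The discrimination rule of [1] discounts its reward by

$$a_k=\Big[1-\Big(\frac{\lambda_k}{\lambda_{\max}}\Big)^2\Big]\Big[1-\Big(1-\frac{\epsilon_k}{\epsilon_{\max}}\Big)^2\Big].\tag{1}$$

We write $L_k=s_k/a_k$, $L(N)=\sum_{k\in N}L_k$, $e_k=\epsilon_k^{-2}$ and $r=\max_k\epsilon_k/\min_k\epsilon_k$.

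The server selects $N\subseteq\mathcal K$ with $|N|\ge2$ and a reward $R>0$ per iteration. Each $k\in N$ chooses a real batch size $B_k\ge0$ to maximize $a_kRB_k/B-s_kB_k$, where $B=\sum_{k\in N}B_k$.

This game has a unique Nash equilibrium [1, Theorem 3], which we express through shares as in [3]. Call $c=R/B$ the *price* and $p_k=B_k/B$ the *share* of client $k$. The first-order conditions read $c(1-p_k)\le L_k$, with equality if $p_k>0$. Hence the price $c(N)$ is the unique root of

$$\sum_{k\in N}\Big(1-\frac{L_k}{c}\Big)_+=1,\tag{2}$$

and $p_k(N)$ is the $k$th summand at this root. We set $p_k(N)=0$ for $k\notin N$.

The participants are $N^*=\{k\in N:L_k<c(N)\}$. A set $S$ with $|S|\ge2$ is *active* if $S^*=S$, in which case $c(S)=L(S)/(|S|-1)$. Every pair is active. The set $N^*$ is active and has the same equilibrium as $N$.

### B. Server's Cost

For an active set $S$, let

$$E(S)=\sum_{k\in S}e_k,\qquad H(S)=\sum_{k\in S}\lambda_kp_k(S),\qquad P(S)=\sum_{k\in S}a_k\big(c(S)-L_k\big).$$

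Since $R=c(S)B$, we may treat $B$ as the server's variable. With $T$ global iterations, the cost defined in [1, (15)–(16)] is

$$C(S,T,B)=g_1\phi^T+(1-\phi^T)\Big[\frac{g_2T^2E(S)}{B^2}+\frac{g_3|S|}{B}+g_4H(S)^2\Big]+g_5TBP(S).\tag{3}$$

Here $\phi\in(0,1)$ and $g_1,\dots,g_5>0$ are given. We call the five terms the initial, privacy, sampling, non-IID and payment terms.

### C. Stackelberg Game Formulation

Given a deadline $D$, the server's problem [1, (22)] is

$$\mathrm{OPT}=\min\Big\{C(S,T,B):\ S\text{ active},\ T\in\mathbb Z_{\ge1},\ T\max_{k\in S}t_k\le D,\ B>0\Big\}.\tag{4}$$

We assume that at least two clients have $t_k\le D$, so the minimum exists. Let $\mathrm{OPT}_m$ be the minimum under the extra constraint $|S|\le m$.

For fixed $S$ and $T$, the best $B$ solves a cubic equation [1, Proposition 1]. Algorithm 3 of [1] takes $O(K^2\log K+KD/\min_kt_k)$ steps. In our notation, the ratio stated for it in [1, Theorem 6] is

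$$\max\Big\{Kr,\ \frac{\max_k\lambda_k^2}{\min_k\lambda_k^2},\ K\,\frac{\max_ka_k}{\min_ka_k}\,\frac{\max_kL_k}{\min_kL_k}\Big\}.\tag{5}$$

## III. Equilibrium Structure for Clients and Near-Optimal Strategy for Server

We proceed by backward induction, starting with the effect of the selected set on the clients' equilibrium.

### A. Stage II: Clients' Response to the Selected Set

*Lemma 1:* Let $S$ be an active set of size $n$, with price $c$ and shares $p_k$.

- *Property 1:* There is a random pair $S'\subseteq S$ such that $\mathbb E[p_k(S')]=p_k$ for every $k$, and always $c(S')<2c$.
- *Property 2:* If $n\ge3$ and $j\in S$, then $S\setminus\{j\}$ is active with price $c\,(1+p_j/(n-2))$.
- *Property 3:* If $|N|=n$ and $L(N)\le L(S)$, then $c(N)\le c$, whether or not $N$ is active.

Appendix A contains the proof. Property 1 says that every equilibrium share vector is an average of two-client share vectors. Property 3 will let us compare sets without rounding the costs $L_k$.

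### B. Stage I: Near-Optimal Strategy for the Server

*1) Small Client Sets:* We first bound the number of clients that the server needs.

*Theorem 1:* For every instance of (4):

- (a) $\mathrm{OPT}_2\le2\,\mathrm{OPT}$.
- (b) $\mathrm{OPT}_m\le\exp\big(5/(m-1)\big)\,\mathrm{OPT}$ for every integer $m\ge2$.
- (c) Every optimal active set $S$ satisfies $E(S)\le32\max_{k\in S}e_k$, and hence $|S|\le32r^2$.

Appendix B contains the proof.

*Remark 1:* By (a), trying all pairs and all $T$ already replaces (5) by 2, at the expense of $O(K^2D/\min_kt_k)$ cubic equations. By (c), the exact Stackelberg equilibrium is found by solving $K^{O(r^2)}D/\min_kt_k$ cubic equations. For bounded $r$, this number is polynomial in $K$ and the iteration limit.

*2) Approximate Client Selection:* Suppose that $a_k,e_k,\lambda_k,L_k,t_k,D,\phi$ and $g_1,\dots,g_5$ are ratios of nonnegative integers below $2^b$, where $b\ge\log_2K$ is an integer. Given $\xi\in(0,1]$, put

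$$\delta=\frac1{\lceil10/\xi\rceil},\qquad m=1+\frac{10}\delta,\qquad\zeta=\frac{\delta}{4b},\qquad\Delta=1+\Big\lfloor\frac{\delta}{2(1-\phi)}\Big\rfloor.$$

We only try iteration numbers in the grid

$$\mathcal T=\{1+i\Delta:\ i=0,1,\dots,10b/\delta^2\}.$$

For a set $N$ and a level $\ell$ that is at least every $L_k$ with $k\in N$, define the nonnegative *signature*

$$\sigma_\ell(N)=\sum_{k\in N}\big(e_k,\ a_k,\ \lambda_k,\ a_k(\ell-L_k),\ \lambda_k(\ell-L_k)\big).$$

*Definition 1:* Let $\ell\ge L_k$ for all $k\in N\cup S$. The set $N$ *$\omega$-dominates* $S$ at level $\ell$ if $|N|=|S|$, $L(N)\le L(S)$, and $\sigma_\ell(N)\le\omega\,\sigma_\ell(S)$ in every coordinate.

Order the clients by increasing $L_k$. Let $\mathcal F$ and $\mathcal G$ be families of subsets of two adjacent intervals in this order, and let $\ell$ be the largest $L_k$ in these intervals. The operation $\mathrm{Merge}(\mathcal F,\mathcal G)$ has three steps:

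- *Combination:* Form all unions of a member of $\mathcal F$ and a member of $\mathcal G$ that have at most $m$ clients.
- *Grouping:* Put two unions in the same group if they have the same size and, in each coordinate, their signatures $\sigma_\ell$ lie in the same cell. The cells are $\{0\}$ and $[(1+\zeta)^i,(1+\zeta)^{i+1})$ for $i\in\mathbb Z$.
- *Pruning:* From each group, keep one set $N$ with the smallest $L(N)$.

**Algorithm 1: Approximation Scheme for the Server's Cost.**

For each $T\in\mathcal T$, carry out Steps 1–4.

1. Keep the clients with $Tt_k\le D$, and number them $1,\dots,K'$ by increasing $L_k$.
2. Set $\mathcal F_{\{k\}}=\{\emptyset,\{k\}\}$. For each longer dyadic interval $I=\{i2^l+1,\dots,(i+1)2^l\}\subseteq[1,K']$, obtain $\mathcal F_I$ by merging the families of its two halves.
3. For each $j\le K'$ that is not a power of two, in increasing order, set $\mathcal F_{[1,j]}=\mathrm{Merge}(\mathcal F_{[1,j-2^l]},\mathcal F_{[j-2^l+1,j]})$. Here $2^l$ is the largest power of two dividing $j$.
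4. For each $j\le K'$ and each $N\in\mathcal F_{[1,j]}$ with $|N|\ge2$, compute $N^*$. Then compute rationals $B$ and $\hat C$ with
$$C(N^*,T,B)\le\hat C\le(1+\delta)\min_{B'>0}C(N^*,T,B').$$

Return the candidate $(N^*,T,R=c(N)B)$ with the smallest $\hat C$.

*Theorem 2 (Main result):* For every instance of (4) encoded as above and every $\xi\in(0,1]$, Algorithm 1 returns a feasible strategy of cost at most

$$(1+\xi)\,\mathrm{OPT}$$

in time $K\cdot\mathrm{poly}(b,1/\xi)$.

Appendix C contains the proof.

*Remark 2:* Unlike (5), this ratio depends on neither $K$ nor the clients' attributes. The deadline and the attributes affect the time bound only through their bit lengths.

*3) Limits of Approximation:* The next result shows that the error $\xi$ cannot be removed unless $\mathrm P=\mathrm{NP}$, and that Theorem 1(b) has the right order.

*Theorem 3:* The following hold under rule (1), even when all $\epsilon_k<1$ and all $t_k=D$, so that $T=1$.

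- (a) Deciding whether $\mathrm{OPT}$ is at most a given rational is NP-hard. Unless $\mathrm P=\mathrm{NP}$, no algorithm achieves the ratio $1+\xi$ in time $\mathrm{poly}(K,b,\log(1/\xi))$.
- (b) For every $m\ge2$, some instance has $\mathrm{OPT}_m\ge\big(1+\frac1{800m}\big)\mathrm{OPT}$.

Appendix D contains the proof.

## IV. Discussion on the Scope of the Results

A sharper analysis of [1, Algorithm 3] could not give a constant ratio. When all response times equal $D$, that algorithm considers only the set $\mathcal K^*$. Take $K$ identical clients with $\lambda_k=0$, and let $g_1,g_2\to0$. The cost of using $n$ of them tends to a constant times $n/\sqrt{n-1}$, so the ratio tends to at least $\sqrt K/2$. Alternatively, take three clients with equal $L_k$ and $\lambda_1=\lambda_2=0<\lambda_3$. All three participate, and the ratio is unbounded as $g_4\to\infty$.

The proofs of Theorems 1 and 2 do not use the form of (1), so they cover every discrimination rule with $a_k>0$. They also cover the alternative noise calibration in [1, (25)], where $e_k=1/\epsilon_k$. The size bound in Theorem 1(c) then becomes $32r$.

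Our results are theoretical, and the polynomial in Theorem 2 has high degree. For moderate $K$, the pair search of Remark 1 is the simpler method. We also take (3) as the definition of the server's cost. It gives no credit to clients whose data distributions complement each other, so Theorem 1 makes no claim about the test accuracy of small federations.

## V. Related Work

*Incentives in FL With DP:* The closest work is [1], to which the model, the equilibrium formulas and the optimization of the reward are due. CoSIFL [4] poses the analogous server problem with an additional reliability attribute, and also treats it with a client selection criterion. Yuan and Wang [5] and Liu and Wang [6] study Stackelberg games in which clients choose their privacy budgets. Xu, Zhang and Huang [7] optimize selection probabilities and payments in a Bayesian model. We know of no earlier constant-factor guarantee or hardness proof for (4).

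*Contest Design and Complexity:* Share functions for asymmetric contests were developed by Cornes and Hartley [3]. Fu and Wu [8] optimize the biases of a contest, whereas the discounts here are fixed. He et al. [9] prove hardness and give an approximation scheme for computing equilibria of Tullock contests with increasing returns. In our setting the equilibrium is easy to compute, and the difficulty lies in choosing the players. The random pair in Lemma 1 consists of the first two draws of the nested lottery of Clark and Riis [10].

*Approximation Schemes:* Pruning a dynamic program by rounded values goes back to Ibarra and Kim [11]. Its use with approximate Pareto sets is developed in [12], [13]. Merging along a binary decomposition is also standard [14], [15]. Algorithm 1 uses these tools. The new ingredients are Theorem 1 and a dominance relation that remains valid after the clients re-equilibrate.

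## VI. Conclusion

We have shown that the server's problem in the game of [1] is NP-hard and admits a fully polynomial approximation scheme. For small $\xi$, a ratio of $1+\xi$ requires $\Theta(1/\xi)$ participants in the worst case. We have not determined the best constant for pairs, or the exact dependence of the optimal set size on $r$.

## Appendix

### A. Proof of Lemma 1

*Property 1.* Draw an ordered pair $(i,j)$ of distinct clients with probability $p_ip_j/(1-p_i)$, and let $S'=\{i,j\}$. Since $1-p_i=L_i/c$, the unordered pair $\{i,j\}$ has probability $cp_ip_j(1/L_i+1/L_j)$. Its price is $L_i+L_j<2c$, and the share of $i$ in it is $L_j/(L_i+L_j)$. Therefore

$$\mathbb E[p_i(S')]=\sum_{j\ne i}\frac{cp_ip_j}{L_i}=\frac{cp_i(1-p_i)}{L_i}=p_i.$$

*Property 2.* We have $L(S)-L_j=(n-1)c-(1-p_j)c=(n-2+p_j)c$. Dividing by $n-2$ gives the stated value. It exceeds $c$, and hence every remaining $L_k$, so it solves (2).

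*Property 3.* At $c$, the left side of (2) for $N$ is at least $n-L(N)/c\ge n-L(S)/c=1$. That side is strictly increasing in the price wherever it is positive, so $c(N)\le c$. ∎

### B. Proof of Theorem 1

Consider a feasible $(S,T,B)$ with size $n$, price $c$ and shares $p_k$. Let $\pi>0$ be its payment term and $\beta\ge0$ its non-IID term. Put

$$\hat a_k=ca_k/P(S),\qquad\hat\lambda_k=\lambda_k/H(S).$$

If $H(S)=0$, put $\hat\lambda_k=1$ instead. In that case $\beta=0$, and $H$ vanishes on all active subsets of $S$. In both cases,

$$\sum_{k\in S}p_k\hat a_k=\sum_{k\in S}p_k\hat\lambda_k=1.$$

Passing to an active subset preserves feasibility and increases neither $E$ nor the size.

For the random pair of Lemma 1, let $u=\sum_kp_k(S')\hat a_k$ and $h=\sum_kp_k(S')\hat\lambda_k$. Then $u,h\geq0$ and

$$\mathbb Eu=\mathbb Eh=1,\qquad P(S')\le2uP(S),\qquad H(S')=hH(S).\tag{6}$$

*Part (a).* Let $(S,T,B)$ be optimal, and let $G>0$ be the sum of its privacy, sampling and payment terms. Put $z=\sqrt{\beta/(G+2\beta)}\in[0,1)$. By (6), some pair $S'$ satisfies $(1-z)u+zh\le1$.

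Use this pair with batch size $B/y$, where $y=\max\{1,2u\}^{1/3}$. The three terms in $G$ are multiplied by at most $y^2$, $y$ and $2u/y$, each of which is at most $y^2$. By the AM–GM inequality,

$$1+\tfrac45u\ge3(4u^2/25)^{1/3}\ge(2u)^{2/3},$$

so $y^2\le1+\frac45u$. The new cost is thus at most $g_1\phi^T+G+\frac45Gu+\beta h^2$.

We have $G=(1-2z^2)(G+2\beta)$. Also $\frac45(1-2z^2)\le1-z$, because $8z^2-5z+1>0$ for all real $z$. Since $zh\le1$,

$$\tfrac45Gu+\beta h^2\le(G+2\beta)\big[(1-z)u+z^2h^2\big]\le G+2\beta.$$

The new cost is therefore at most $g_1\phi^T+2G+2\beta\le2\,\mathrm{OPT}$.

*Part (b).* We show that if $n\ge3$, then some client can be removed, with $T$ and $B$ fixed, at an extra cost of at most

$$\frac{5(\pi+\beta)}{(n-1)(n-2)}.\tag{7}$$

Since $\pi+\beta\le C(S,T,B)$ and $\sum_{n>m}\frac1{(n-1)(n-2)}=\frac1{m-1}$, repeated removal from an optimal set then proves (b).

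Put $\theta_j=\frac{n-1}{n-2}p_j$. For a nonnegative vector $z$ with $\sum_kp_kz_k=1$, write $\bar z=\frac1{n-1}\sum_{k\in S}z_k$. Property 2 gives

$$\sum_{k\ne j}z_k\frac{c(S\setminus\{j\})-L_k}{c}=\sum_{k\ne j}z_k\Big(p_k+\frac{p_j}{n-2}\Big)=1+\theta_j(\bar z-z_j).\tag{8}$$

Moreover $\sum_j\theta_jz_j=\frac{n-1}{n-2}\le2$, and the Cauchy–Schwarz inequality gives

$$\sum_j\frac{z_j}{\theta_j}\ge\frac{(\sum_jz_j)^2}{\sum_j\theta_jz_j}=(n-1)(n-2)\bar z^2.\tag{9}$$

Let $\bar a$ and $\bar\lambda$ be the values of $\bar z$ for $z=\hat a$ and $z=\hat\lambda$. Put

$$d_j=\bar\lambda-\hat\lambda_j,\qquad X_j=\theta_j(\bar a-\hat a_j),\qquad Y_j=\theta_jd_j.$$

By (8), removing $j$ multiplies $P$ by $1+X_j$. Because the price rises, it multiplies $H$ by at most $1+Y_j$, which is nonnegative by (8). The cost therefore increases by at most

$$\Gamma_j=\pi X_j+\beta(2Y_j+Y_j^2)=\theta_j(\bar w-w_j)+\beta\theta_j^2d_j^2,$$

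where $w_j=\pi\hat a_j+2\beta\hat\lambda_j$ and $\bar w=\pi\bar a+2\beta\bar\lambda$.

Let $\tau=\min_j\Gamma_j$. We may assume $\tau>0$. Put $Q=\pi\bar a^2+2\beta\bar\lambda^2>0$. Multiply $\tau\le\Gamma_j$ by $w_j/\theta_j$, sum over $j$, and apply (9):

$$\tau(n-1)(n-2)Q\le\sum_jw_j(\bar w-w_j)+\beta\sum_j\theta_jw_jd_j^2.\tag{10}$$

We bound the right side in three parts.

- Since $\sum_jw_j=(n-1)\bar w$, we have $\sum_jw_j^2\ge(n-1)^2\bar w^2/n$. So the first sum is at most $\bar w^2$, which is at most $(\pi+2\beta)Q$ by Cauchy–Schwarz.
- If $d_j\ge0$, then $d_j\le\bar\lambda$. Since $\sum_j\theta_jw_j\le2(\pi+2\beta)$, these indices contribute at most $2\beta\bar\lambda^2(\pi+2\beta)$ to the last term.
- If $d_j<0$, then $-1\le Y_j<0$, so $2Y_j+Y_j^2\le Y_j$. Hence $\Gamma_j>0$ forces $\pi\hat a_j+\beta|d_j|<\pi\bar a$. Using $|d_j|\le\hat\lambda_j$, we get
$$\beta w_jd_j^2\le\hat\lambda_j\,\beta|d_j|\,\big(\pi\hat a_j+2\beta|d_j|\big)\le2\pi^2\bar a^2\hat\lambda_j.$$
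These indices contribute at most $4\pi^2\bar a^2$.

The last two contributions total at most $(4\pi+2\beta)Q$. Thus the right side of (10) is at most $(5\pi+4\beta)Q$, which proves (7).

*Part (c).* Let $(S,T,B)$ be optimal, and suppose $E(S)>32\max_{k\in S}e_k$. Then $n>32$, and every pair $S'\subseteq S$ has $E(S')<E(S)/16$ and $|S'|<n/16$.

Use $S'$ with batch size $B/4$. The privacy and sampling terms strictly decrease, and the payment is at most $\pi u/2$. By optimality, every outcome of the random pair satisfies

$$\pi(u/2-1)+\beta(h^2-1)>0.$$

Divide by $1+h$ and take expectations. The second term becomes $\beta\,\mathbb E[h-1]=0$. By (6) and Jensen's inequality,

$$0<\mathbb E\Big[\frac{u/2-1}{1+h}\Big]\le\frac{\mathbb Eu}2-\frac1{1+\mathbb Eh}=0,$$

a contradiction. Finally, $|S|\min_ke_k\le E(S)$ gives the size bound. ∎

### C. Proof of Theorem 2

Every candidate is feasible by Step 1 of the algorithm. By Theorem 1(b), some feasible $(S,T_0,B_0)$ with $|S|\le m$ has cost at most $\exp(\delta/2)\mathrm{OPT}\le(1+\delta)\mathrm{OPT}$.

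*Rounding the number of iterations.* Let $T$ be the largest point of $\mathcal T$ with $T\le T_0$. Replacing $T_0$ by $T$ preserves feasibility and can increase only the initial term.

If $T$ is not the last grid point, then $T_0-T\le\Delta-1$. Bernoulli's inequality gives $\phi^{T_0-T}\ge1-\delta/2\ge1/(1+\delta)$.

If $T$ is the last grid point, then $\phi^\Delta\le\exp(-\delta/2)$ gives $\phi^T\le\exp(-5b/\delta)\le\delta2^{-4b}$. Every active set has $P\ge\min_ka_k\min_kL_k\ge2^{-2b}$. The sampling and payment terms therefore give

$$\mathrm{OPT}\ge\min_{B>0}\big(2^{-2b}/B+2^{-3b}B\big)\ge2^{-3b},$$

so $g_1\phi^T\le\delta\,\mathrm{OPT}$.

In both cases,

$$C(S,T,B_0)\le(1+\delta)^2\,\mathrm{OPT}.\tag{11}$$

*The merged families.* For $\ell'\ge\ell$, the vector $\sigma_{\ell'}$ is obtained from $\sigma_\ell$ by adding $\ell'-\ell$ times the second and third coordinates to the fourth and fifth. So $\omega$-domination persists when the level rises. It is also preserved, with the same $\omega$, under disjoint unions.

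Call $\mathcal F_I$ an *$\omega$-cover* if every subset of $I$ of size at most $m$ is $\omega$-dominated at level $\max_{k\in I}L_k$ by a member of $\mathcal F_I$. The singleton families are $1$-covers.

By the two observations above, the combination step turns two $\omega$-covers into an $\omega$-cover of the joined interval. The set kept from a group $(1+\zeta)$-dominates every set in that group. Hence Merge returns a $(1+\zeta)\omega$-cover.

Each prefix family is produced by merges nested to depth at most $2\log_2K\le2b$. Since $(1+\zeta)^{2b}\le\exp(\delta/2)\le1+\delta$, it is a $(1+\delta)$-cover.

*The clients' response.* Consider the pass of the algorithm for $T$, and let $j$ be the last client of $S$ in the ordering. Some $N\in\mathcal F_{[1,j]}$ $(1+\delta)$-dominates $S$ at level $L_j$. It also does so at the higher level $c=c(S)$. Property 3 gives $c(N)\le c$. Since $L_k\le L_j<c$ for all $k\in N$,

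$$P(N^*)\le\sum_{k\in N}a_k(c-L_k)\le(1+\delta)P(S),$$

$$H(N^*)\le\sum_{k\in N}\lambda_k(1-L_k/c)\le(1+\delta)H(S).$$

Also $E(N^*)\le(1+\delta)E(S)$ and $|N^*|\le|S|$. Therefore $C(N^*,T,B_0)\le(1+\delta)^2C(S,T,B_0)$. By (11) and Step 4, the returned cost is at most

$$(1+\delta)^5\,\mathrm{OPT}\le\exp(\xi/2)\,\mathrm{OPT}\le(1+\xi)\,\mathrm{OPT}.$$

*Running time.* Here "polynomial" means polynomial in $b$ and $1/\xi$. Each nonzero signature coordinate lies in $[2^{-3b},m2^{2b}]$. So a family has at most $(m+1)\cdot O\big(((b+\log m)/\zeta)^5\big)$ members.

Each member has at most $m$ clients. Its signature, cells and equilibrium can thus be computed exactly in polynomial time. There are $O(b/\delta^2)$ passes, each with one sort and fewer than $2K$ merges.

It remains to implement Step 4. We have $\phi^\Delta\ge\phi(1-\delta/2)\geq2^{-b-1}$ and $1-\phi^T\ge2^{-b}$. So for $T\in\mathcal T$, the quantities $\log T$, $\log(1/\phi^T)$ and $\log(1/(1-\phi^T))$ are polynomially bounded. Repeated squaring at polynomial precision gives rational upper estimates of $\phi^T$ and $1-\phi^T$ within a factor $1+\delta/3$.

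With these estimates, (3) becomes a convex function

$$A_0+A_1/B^2+A_2/B+A_3B$$

with positive rational coefficients of polynomial length. Its minimizer $B^*$ lies between $\max\{(2A_1/A_3)^{1/3},(A_2/A_3)^{1/2}\}$ and twice that number. Bisection on the sign of the derivative finds a rational $B\in[B^*,(1+\delta/3)B^*]$ in polynomial time. Let $\hat C$ be the value at $B$. This meets Step 4 because $(1+\delta/3)^2\le1+\delta$. ∎

### D. Proof of Theorem 3

The following form of Partition is NP-complete [16, Problem SP12]. Given positive integers $v_1,\dots,v_{2q}$ with sum $2M$ and $q\ge2$, decide whether some $q$ of them sum to $M$.

*Construction.* Put $V=(2q+1)M$ and $y_k=(2M+v_k)/(10V)$, so that $\frac1{20q}\le y_k\le\frac1{10}$. For a nonempty $I\subseteq\{1,\dots,2q\}$ of size $n$, define

$$x=\frac1n\Big(\sum_{k\in I}y_k-\frac1{10}\Big)=\frac{2Mn+\sum_{k\in I}v_k-V}{10Vn}\in\Big[-\frac1{10},\frac1{10}\Big].$$

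If $n\ne q$, then $x$ is nonzero and has the sign of $n-q$. Hence $x=0$ exactly when $I$ solves the Partition instance, and otherwise $|x|\ge1/(20qV)$.

Set

$$\kappa=\frac2{9q},\qquad W=100q^2,\qquad\eta=\frac1{10^5q^3V^2},\qquad z_0=1-\frac\kappa{10},\qquad z_k=\kappa y_k\ \ (k\ge1).$$

The clients are $0,1,\dots,2q$. Let $\lambda_{\max}=\epsilon_{\max}=D=t_k=1$ and $\phi=1/2$. By bisection, choose rational budgets of polynomial length with

$$Wz_k\le\epsilon_k^{-2}\le(1+\eta)Wz_k\qquad(0\le k\le2q).$$

Every $z_k$ is at least $1/(90q^2)$, so every $\epsilon_k<1$.

Client 0 has $\lambda_0=0$ and $L_0=1/10$. Client $k\ge1$ has $\lambda_k=1-\eta$ and $L_k=1-y_k$. These values of $L_k$ are realized by $s_k=a_kL_k$, with $a_k$ given by (1). Note that $a_0\ge\epsilon_0\ge1/(15q)$, and that $a_k\le2\eta$ for $k\ge1$. Finally, let

$$g_1=g_3=\eta,\qquad g_2=\frac2W,\qquad g_4=\frac{200}{(1-\eta)^2},\qquad g_5=\frac{20}{9a_0}.$$

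*Lower bound on the cost.* An active set without client 0 has non-IID term 100. Now let $S=\{0\}\cup I$ be active, with $n$ and $x$ as above. Its price is $c=1-x$. The shares of $I$ sum to $L_0/c$, so the non-IID term is $(1-x)^{-2}$.

Put $\rho=\kappa n\le4/9$, $X=1+\rho x$ and $Y=1-10x/9$. Since $\sum_{k\in S}z_k=X$, the privacy term is at least $X/B^2$. Client 0 alone contributes $2BY$ to the payment term. By AM–GM, for every $B>0$,

$$C(S,1,B)\ge f(x):=3X^{1/3}Y^{2/3}+(1-x)^{-2}.$$

Fix $\rho$ and regard $f$ as a function on $[-1/10,1/10]$. Then $f(0)=4$ and $f'(0)=\rho-\frac29=\frac29(n/q-1)$. On this interval $X\in[43/45,47/45]$ and $Y\in[8/9,10/9]$, so

$$f''(x)=\frac6{(1-x)^4}-\frac23X^{1/3}Y^{2/3}\Big(\frac\rho X+\frac{10}{9Y}\Big)^2\ge4-\frac23\cdot\frac{10}9\cdot\Big(\frac74\Big)^2>1.$$

Consequently,

$$C(S,1,B)\ge4+\frac29\Big(\frac nq-1\Big)x+\frac{x^2}2,\tag{12}$$

and the middle term is nonnegative.

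*Part (a).* If the Partition instance has no solution, then (12) gives

$$\mathrm{OPT}\ge4+\frac1{800(qV)^2}.$$

If $I$ is a solution, then $\{0\}\cup I$ is active with price 1. At $B=1$, its five cost terms are at most $\eta/2$, $1+\eta$, $\eta(q+1)/2$, $1$ and $2+20q\eta/3$. Hence

$$\mathrm{OPT}\le4+9q\eta\le4+\frac{1}{10^4(qV)^2}.\tag{13}$$

This proves NP-hardness. A ratio $1+\xi$ with $\xi=10^{-4}(qV)^{-2}$ still separates the two cases, and $\log(1/\xi)$ is polynomial in the input length. This proves the second assertion.

*Part (b).* Take $q=2m$ and all $v_k=1$, so that $y_k=1/(10q)$. By (13), $\mathrm{OPT}\le4+10^{-4}/m$.

An active set of at most $m$ clients either omits client 0, and costs at least 100, or has $n\le q/2$. In the latter case, $n/q-1\le-\frac12$ and $x=\frac1{10}\big(\frac1q-\frac1n\big)\le-\frac1{10q}$. By (12),

$$\mathrm{OPT}_m\ge4+\frac1{180m}\ge\Big(1+\frac1{800m}\Big)\Big(4+\frac{10^{-4}}m\Big)\geq\Big(1+\frac1{800m}\Big)\mathrm{OPT}.\qquad∎$$
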